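# Which Motifs Can Be Clustered Locally?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local higher-order clustering looks for a set of small motif conductance around a seed node. The standard method, MAPPR, is local only after a pass that finds every instance of the motif in the graph. We ask for which motifs a global pass can be avoided, and we answer the question for all undirected and directed induced motifs.

An undirected motif can be clustered at a cost that depends only on the target cluster if and only if it is a clique or a path on three or four nodes. A directed motif can be so clustered if and only if it has at most three nodes or all of its nodes are pairwise adjacent. Every other motif needs a number of queries linear in the number of nodes, even for targets of constant size. For cliques on three or more nodes, the query complexity is quadratic in the edge volume of the target, whatever the clique size. The four-node path is a boundary case: a good cluster can be found locally, although motif conductance cannot be evaluated locally. Finally, storing one integer per node makes every motif local.

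## 1 INTRODUCTION

A local clustering algorithm starts at a seed node and returns a nearby cluster after reading a small part of the graph. For edge conductance, approximate personalized PageRank does this at a cost governed by the cluster alone [2]. The rest of the graph may be arbitrarily large, and it may be available only through a crawler or a query interface.

Yin, Benson, Leskovec, and Gleich [17] extended this method to network motifs. Their algorithm, MAPPR, weights each pair of nodes by the number of motif instances containing it and then runs PageRank on the weighted graph. The second step is local, but the first reads the entire input. They suggested computing weights during the diffusion and left the analysis of that variant open.

There is a question that comes before any such analysis. The motif conductance of a small set can depend on distant parts of the graph. If the set has a neighbor of very large degree, then a few edges behind that neighbor can create many cut instances. It is therefore unclear whether a purely local algorithm exists at all, and the answer may depend on the motif.

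**Present work: A classification of the local motifs.** Suppose that the seed lies in an unknown target with edge volume at most $k$, motif volume at most $K$, and motif conductance at most $\phi$. We ask for a set of motif conductance $O(\sqrt{\phi\log 2K})$, which is the Cheeger-type part of the guarantee of MAPPR. We allow no preprocessing. Table 1 summarizes the answer.

**Table 1: Queries needed to find a cluster in a graph with $n$ nodes.**

| Motif | Queries |
|---|---|
| Undirected clique on at least three nodes | $\Theta(k^2)$ |
| Any other motif with all pairs adjacent | $O(k^2)$ |
| Any other motif on three nodes | $O(k^2+K)$ |
| Undirected path on four nodes | $\mathrm{poly}(k,K,1/\phi)$ |
| All remaining motifs | $\Omega(n)$, for fixed $k,K,\phi$ |

Our first algorithm treats the PageRank residual at a node as a budget for listing the instances at that node. The listing work over the whole run is then at most a constant times the listing budget of the target, regardless of what surrounds the target (Theorem 4.3). This gives a purely local MAPPR for all the motifs used in [17].

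The four-node path needs another idea, because its instances cannot be counted locally. We show that the *difference* between the counts at two adjacent nodes can be computed. All the missing information is then a single number, and a monotonicity argument lets us proceed without learning it (Theorem 4.7).

For every remaining motif we prove a lower bound against all randomized algorithms (Theorem 5.1). It holds even when the target has arbitrarily small motif conductance and the output only has to beat a fixed constant.

## 2 PRELIMINARIES

Graphs are simple and have node set $V=\{1,\dots,n\}$. In a directed graph, an ordered pair of adjacent nodes has one of three *types*: forward, backward, or reciprocal. An undirected graph has one type. Neighborhoods $N(v)$, degrees $d_v$, paths, and cycles refer to the underlying undirected graph. We write $\mathrm{vol}(S)=\sum_{v\in S}d_v$.

**Motif cut, motif volume, and motif conductance.** A motif $M$ is a fixed connected graph on $\ell\ge2$ nodes, and implicit constants may depend on it. Undirected motifs are sought in undirected graphs, and directed motifs in directed graphs. We call $M$ *complete* if all its nodes are pairwise adjacent. We write $P_4$ for the undirected path on four nodes.

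As in [17, Section 2], an *instance* is a set of nodes that induces a copy of $M$. The *motif degree* $d_M(v)$ counts the instances containing $v$, and $\mathrm{vol}_M(S)=\sum_{v\in S}d_M(v)$. Let $\mathrm{in}_M(S)$ count the instances inside $S$, and let $\mathrm{cut}_M(S)$ count those meeting both $S$ and $\bar S=V\setminus S$. The motif conductance [3] is

$$\phi_M(S)=\frac{\mathrm{cut}_M(S)}{\min(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S))},$$

which we set to 1 if the denominator is zero. We also use the share of motif volume that comes from cut instances,

$$\lambda(S)=1-\frac{\ell\cdot\mathrm{in}_M(S)}{\mathrm{vol}_M(S)}.$$

If $0<\mathrm{vol}_M(S)\le\mathrm{vol}_M(\bar S)$, then $\phi_M(S)\le\lambda(S)$.

**Access to the graph.** We use the general graph query model [12], with one adjacency list per node and type. A query asks for the length of a list, for one entry of a list, or for the adjacency and type of a pair of nodes. Writing a node to the output also counts as a query. Arithmetic and dictionary operations take unit time.

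**Local motifs.** An algorithm receives a seed $u$, integers $k$ and $K$, and a number $\phi\in(0,1]$. A *target* is a set $T$ with

$$\mathrm{vol}(T)\le k,\qquad 0<\mathrm{vol}_M(T)\le K,\qquad \phi_M(T)\le\phi,$$

in a graph with $\mathrm{vol}_M(V)\ge32K$. A *random seed* is a node $u\in T$ drawn with probability $d_M(u)/\mathrm{vol}_M(T)$.

**Definition 2.1.** A motif is *local* if some algorithm has both of the following properties.

1. Its number of queries is bounded by a function of $k$, $K$, and $\phi$.
2. For every target, from a random seed $u$, with probability at least $1/2$ it returns a set $S\ni u$ with $\phi_M(S)=O(\sqrt{\phi\log2K})$.

Our algorithms are deterministic. They establish the second property by returning, with probability at least $1/2$ over the seed, a set $S\ni u$ with

$$\mathrm{vol}_M(S)\le16K\qquad\text{and}\qquad\lambda(S)=O\big(\sqrt{\phi\log2K}\big).\tag{1}$$

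## 3 RELATED WORK

The closest work is MAPPR [17], which builds on the motif-weighted graph of Benson et al. [3]. HOSPLOC [18] runs a random walk on a motif tensor. Local hypergraph methods [10, 14, 15] apply to motifs once the instances are supplied as hyperedges, but they do not charge for discovering the instances in a graph. Chhabra et al. [5, 6] avoid global enumeration by listing instances around a breadth-first ball. Their cost depends on that ball and its neighbors, which may be far larger than the target. PSMC [13] is a global peeling method. Recent improvements to local PageRank, such as [8, 16], take the graph to be diffused on as given. We know of no earlier guarantee for these motifs whose total cost depends only on the target, and no lower bound separating one motif from another in this respect.

Several of our tools are adapted from earlier work. The push procedure and the averaging over seeds come from Andersen et al. [2], and our sweep analysis is a variant of those in [1, 2]. Node-dependent thresholds resemble the sink capacities of flow diffusion [11]. Hiding a small structure behind unchanged degrees is standard in lower bounds for subgraph counting [9]. The link between induced four-node paths and nodes with equal neighborhoods is classical in the theory of cographs [7].

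## 4 PURELY LOCAL MOTIF CONDUCTANCE MINIMIZATION

Our main result is the following.

**Theorem 4.1.** *A motif, undirected or directed, is local if and only if it is complete, has at most three nodes, or is the undirected path $P_4$. For each local motif there is an algorithm whose running time is polynomial in $k$, $K$, and $1/\phi$.*

This section gives the algorithms (Corollary 4.4 and Theorem 4.7). Section 5 proves the converse.

### 4.1 Paying for enumeration with residuals

The usual push rule compares the residual at a node with its weighted degree. Even for triangles, this test is too expensive at a high-degree node outside the target. We therefore analyze the push procedure with arbitrary thresholds.

**Push with arbitrary thresholds.** Let $W$ be the weight matrix of an undirected graph with positive integer weights and no isolated nodes. Write $d_W$, $\mathrm{vol}_W$, and $\mathrm{cut}_W$ for its degrees, volumes, and cuts. Fix $\gamma>0$ and thresholds $\theta(v)\in(0,\infty]$, and put $\alpha=1/(1+\gamma)$. For a function $g$ on nodes, $g(S)$ denotes its sum over $S$.

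> **Algorithm 1: Threshold push from seed $u$**
>
> 1. Set $p\leftarrow0$ and $r\leftarrow e_u$.
> 2. While some node $v$ has $r(v)\ge2\theta(v)$, *push* $v$:
>    - $\rho\leftarrow r(v)-\theta(v)$; $\ r(v)\leftarrow\theta(v)$; $\ p(v)\leftarrow p(v)+(1-\alpha)\rho$;
>    - $r(z)\leftarrow r(z)+\alpha\rho W_{vz}/d_W(v)$ for each $z$ with $W_{vz}>0$.
> 3. If $p=0$, return $\{u\}$. Otherwise put $x_v=p(v)/d_W(v)$. Among the nonempty sets $\{v:x_v>y\}$ with $y\ge0$, return one minimizing $\mathrm{cut}_W(S)/\mathrm{vol}_W(S)$.

The quantity $\|p\|_1+\|r\|_1$ always equals 1, and a node that has been pushed keeps a residual of at least $\theta(v)$. Hence the set $U$ of pushed nodes satisfies $\theta(U)\le1$.

**Lemma 4.2.** *The output $S$ of Algorithm 1 contains $u$. Suppose that $\theta(T)\le1/8$ and $\mathrm{cut}_W(T)\le\gamma\,\mathrm{vol}_W(T)/8$. If $u$ is drawn from $T$ in proportion to $d_W$, then with probability at least $1/2$ we have $S\subseteq U$ and*

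$$\frac{\mathrm{cut}_W(S)}{\mathrm{vol}_W(S)}\le\sqrt{6\gamma\ln(1+\mathrm{vol}_W(U))}.$$

*Proof.* Let $D=\mathrm{diag}(d_W)$ and $L=D-W$. The amounts $\rho$ pushed from $v$ sum to $p(v)/(1-\alpha)$. Adding up the updates to $r$ therefore gives

$$Lx=\gamma(e_u-p-r).\tag{2}$$

At each $v\in U\setminus\{u\}$ we have $(Lx)_v<0$, so $x$ is not maximized at $v$. Thus every nonempty level set contains $u$.

We next bound $\|p\|_1$ from below. By (2), $(L+\gamma D)x\le\gamma e_u$ entrywise. The matrix $L+\gamma D$ has a nonnegative inverse and maps $\mathbf 1$ to $\gamma D\mathbf 1$. Since $\mathbb E[e_u]\le D\mathbf 1/\mathrm{vol}_W(T)$, we get $\mathbb E[x_v]\le1/\mathrm{vol}_W(T)$ for all $v$. Summing (2) over $T$ gives

$$0\le1-p(T)-r(T)=\frac1\gamma\sum_{v\in T,\,z\notin T}W_{vz}(x_v-x_z).$$

The right side has expectation at most $1/8$, so it is at most $1/4$ with probability at least $1/2$. At termination, $r(T)\le2\theta(T)\le1/4$. Hence $\|p\|_1\ge1/2$ with probability at least $1/2$, and we assume this from now on.

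Put $\tau=1/\mathrm{vol}_W(U)$ and $f_v=\ln(1+x_v/\tau)\ge0$. The sums below run over edges meeting $U$. We use (2), the bound $x_u\le1$, and the inequality $\ln a-\ln b\ge2(a-b)/(a+b)$ for $a\ge b>0$. They give

$$2\sum W_{vz}\frac{(x_v-x_z)^2}{x_v+x_z+2\tau}\le f^{\top}Lx\le\gamma f_u\le\gamma\ln(1+\mathrm{vol}_W(U)).$$

Also, $\sum W_{vz}(x_v+x_z+2\tau)\le\|p\|_1+2\le3$. By Cauchy–Schwarz,

$$\sum W_{vz}|x_v-x_z|\le\sqrt{\tfrac32\gamma\ln(1+\mathrm{vol}_W(U))}.$$

The left side equals $\int_0^\infty\mathrm{cut}_W(\{x>y\})\,dy$, while $\int_0^\infty\mathrm{vol}_W(\{x>y\})\,dy=\|p\|_1\ge1/2$. Some level set therefore has the claimed ratio. □

**Charging the enumeration.** We now build the cost of examining a node into its threshold. That cost need not be known in advance.

**Theorem 4.3.** *Suppose that a deterministic routine lists the instances containing a node $v$ at cost $c(v)$, measured in queries or in time. There is an algorithm that, given $B>0$, achieves (1) for every target with $c(T)\le B$. It spends at most $16B$ inside the routine and uses $O(K/\phi+K\log K)$ further time.*

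*Proof.* Ignore nodes of motif degree zero. Let $W_{vz}$ count the instances containing both $v$ and $z$, so that $d_W=(\ell-1)d_M$. An instance with $j$ nodes in $S$ contributes $j(\ell-j)$ to $\mathrm{cut}_W(S)$. Hence

$$\lambda(S)\,\mathrm{vol}_M(S)\le\mathrm{cut}_W(S)\le\ell^2\,\mathrm{cut}_M(S).\tag{3}$$

Take $\gamma=8\ell^2\phi$ and

$$\theta(v)=\frac1{16}\left(\frac{c(v)}B+\frac{d_M(v)}K\right).$$

The target satisfies the hypotheses of Lemma 4.2, and $\theta(U)\le1$ gives $\mathrm{vol}_M(U)\le16K$. Lemma 4.2 and (3) now give (1).

It remains to run Algorithm 1 without knowing $W$ or $\theta$. Keep a suspended copy of the listing routine at each node with positive residual. Whenever $r(v)$ grows, advance the copy at $v$ as far as a total cost of $8Br(v)$ allows. If it has not finished, then $r(v)<c(v)/(8B)\le2\theta(v)$, so no push is due at $v$. If it has finished, then we know $\theta(v)$ and row $v$ of $W$. The simulation is therefore exact.

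Consider the final residuals. At a node that was never pushed, the residual never decreased, so we spent at most $8Br(v)$. At a pushed node we spent $c(v)\le16B\theta(v)\le16Br(v)$. The total is at most $16B$.

A push at $v$ takes $O(d_M(v))$ time and adds at least $(1-\alpha)d_M(v)/(16K)$ to $\|p\|_1$. All pushes together thus take $O(K/\phi)$ time. The sweep uses only the rows indexed by $U$ and takes $O(K\log 2K)$ time. □

**Corollary 4.4.** *Every complete motif is local, with $O(k^2)$ queries and $O(k^{\ell-1}+K/\phi+K\log K)$ time. Every other motif on three nodes is local, with $O(k^2+K)$ queries and $O(k^2+K/\phi+K\log K)$ time.*

*Proof.* For $\ell=2$, read the lists of $v$ and take $B=O(k)$. For complete $M$ with $\ell\ge3$, read $N(v)$ and query all its pairs. This costs $\Theta(d_v^2)$ queries, so we may take $B=O(k^2)$. Once these queries are finished, test all $(\ell-1)$-subsets of $N(v)$. The nodes that reach this stage have $\sum d_v^2=O(k^2)$, and hence $\sum d_v^{\ell-1}=O(k^{\ell-1})$.

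A non-complete motif on three nodes is a path. We find the instances centered at $v$ by querying the pairs in $N(v)$. To find those in which $v$ plays a given end, take each neighbor $z$ of the required type and scan the list of $z$ of the required type. Every entry outside $N(v)\cup\{v\}$ completes an instance. Thus $c(v)=O(d_v^2+d_M(v))$, and we may take $B=O(k^2+K)$. □

The same proof allows instances to be counted with multiplicity. It therefore also covers the non-induced directed triangles in the experiments of [17].

### 4.2 One integer per node suffices

Call a node *small* if $d_v\le k$ and $d_M(v)\le K$. All nodes of a target are small. A *motif-degree oracle* takes a node of degree at most $k$. It returns the motif degree if the node is small, and otherwise reports that the node is not small.

**Theorem 4.5.** *For every motif, an algorithm with a motif-degree oracle achieves (1) in $O(Kk^{\ell-1}+K/\phi+K\log K)$ time. It calls the oracle only on the seed and on neighbors of nodes already found to be small.*

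*Proof.* Call an instance small if all its nodes are small. Form a weighted graph on the small nodes and one extra node $*$, omitting isolated nodes. For small $v$ and $z$, let $W_{vz}$ count the small instances containing both. Let $W_{v*}$ be $\ell-1$ times the number of other instances containing $v$.

Again $d_W(v)=(\ell-1)d_M(v)$. If $S$ consists of small nodes, a cut instance with $j$ nodes in $S$ contributes either $j(\ell-j)$ or $j(\ell-1)$ to $\mathrm{cut}_W(S)$. So (3) still holds. Run Algorithm 1 with $\gamma=8\ell^2\phi$, $\theta(v)=d_M(v)/(8K)$, and $\theta(*)=\infty$. Then $\mathrm{vol}_M(U)\le8K$, and (1) follows as before.

When $v$ is first pushed, enumerate the connected $\ell$-sets of small nodes containing $v$ by adding one neighbor at a time. This takes $O(k^{\ell-1})$ time. It determines row $v$ of $W$, where $W_{v*}$ is obtained by subtraction from $d_M(v)$. It also determines the thresholds of all nodes that receive residual from $v$. At most $8K$ distinct nodes are pushed, and the remaining work is as in Theorem 4.3. □

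Thus a preprocessing pass need only store the $n$ motif degrees. By contrast, the matrix used by MAPPR can have order $n^2$ nonzero entries even when the graph is a tree.

### 4.3 The four-node path

Now let $M=P_4$. Motif degrees cannot be computed locally, as the proof of Proposition 5.5 will show, but their differences can.

**Lemma 4.6.** *Let $v$ and $w$ be adjacent nodes of degree at most $k$. In $O(k(k+K)^2)$ time we can either compute $d_M(v)-d_M(w)$ or correctly report that $\max(d_M(v),d_M(w))>K$.*

*Proof.* If $a,b,c$ is an induced path, every node of $N(c)\setminus(N(a)\cup N(b))$ extends it to an instance. Therefore

$$\text{each of }a,b,c\text{ has motif degree at least }d_c-d_a-d_b.\tag{4}$$

Let $Z$ be the set of nodes outside $\{v,w\}$ that are adjacent to exactly one of $v$ and $w$. Then $|Z|\le2k$. Any two adjacent nodes of $P_4$ are distinguished by a third, so an instance containing both $v$ and $w$ meets $Z$. Among the instances that avoid $Z$, exchanging $v$ for $w$ is thus a bijection from those containing $v$ to those containing $w$. These instances cancel in the difference. It suffices to list, for each $y\in\{v,w\}$ and $z\in Z$, the instances containing $y$ and $z$.

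Each $z\in Z$ is an end of an induced path on $\{v,w,z\}$. If $d_z>2k+K$, then (4) justifies the report. Otherwise we read $N(y)\cup N(z)$ and test every pair in it.

This finds every instance containing $y$ and $z$, except those in which $yz$ is an end edge of the path. Such an instance consists of $y$, $z$, a node $c$ adjacent to exactly one of them, and a neighbor of $c$. If some such $c$ has $d_c>3k+2K$, then (4) gives $d_M(y)>K$, and we report. Otherwise we scan $N(c)$ for each such $c$. Each of the $O(k)$ pairs $(y,z)$ takes $O((k+K)^2)$ time. □

**Theorem 4.7.** *The motif $P_4$ is local, with running time polynomial in $k$, $K$, and $1/\phi$.*

*Proof.* For each $\beta\in\{1,\dots,K\}$, run the algorithm of Theorem 4.5 with a simulated oracle that assigns the value $\beta$ to the seed. Any later call on a new node $w$ comes from a neighbor $v$ that has been declared small. Apply Lemma 4.6 to $v$ and $w$. If it returns a difference, use it to assign a value to $w$, and declare $w$ small if that value is at most $K$. In all other cases declare that $w$ is not small.

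Abandon the run if it produces a nonpositive value or a negative weight, or exceeds the time bound of Theorem 4.5. Otherwise let $S_\beta\ni u$ be its output.

Put $\beta^*=d_M(u)$, which the algorithm does not know. Every value assigned in run $\beta$ has the form $d_M(v)+\beta-\beta^*$. The values on $S_\beta$ therefore sum to

$$\nu_\beta=\mathrm{vol}_M(S_\beta)+(\beta-\beta^*)|S_\beta|.$$

Compute $\mathrm{in}_M(S_\beta)$ exactly by pair queries. Let $\psi=O(\sqrt{\phi\log2K})$ be the bound on $\lambda$ from Theorem 4.5. *Accept* $\beta$ if

$$\nu_\beta\le16K\qquad\text{and}\qquad1-4\,\mathrm{in}_M(S_\beta)/\nu_\beta\le\psi.\tag{5}$$

Return $S_\beta$ for the *largest* accepted $\beta$, or $\{u\}$ if none is accepted.

In run $\beta^*$ the simulated oracle is correct, by induction on the calls. Indeed, when $v$ is truly small, a report from Lemma 4.6 implies $d_M(w)>K$. So $\beta^*$ is accepted with probability at least $1/2$.

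In that event the returned $\beta$ is at least $\beta^*$, and hence $0<\mathrm{vol}_M(S_\beta)\le\nu_\beta$. Both inequalities in (5) remain true when $\nu_\beta$ is replaced by this smaller number. This is (1). □

## 5 LOWER BOUNDS

We now show that no other motif is local.

**Theorem 5.1.** *Let $M$ be a non-complete motif on at least four nodes, other than the undirected $P_4$. There is a constant $C$ such that, for every large even $s$, some parameters $k,K\le s^C$ and $\phi\le C/s$ have the following property.*

*For infinitely many $n$, there is a distribution over $n$-node graphs with targets on which every algorithm making at most $q$ queries from a random seed satisfies*

$$\mathbb P[\phi_M(\text{output})\le\psi]\le C\psi+s^Cq/n\qquad\text{for all }\psi>0.$$

For these parameters, Definition 2.1 asks for $\psi=O(\sqrt{(\log s)/s})$. Fixing a large $s$ then forces $q=\Omega(n)$, so Theorem 5.1 completes the proof of Theorem 4.1.

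The idea is to build an expanding core, so that a good cluster must contain nearly all of it. We then hide many instances at one random node of the core. A good cluster must omit that node, and finding it requires a search among the neighbors of high-degree hubs. The main difficulty is to attach the hubs without creating instances that spoil the target.

### 5.1 The core

There is a constant $c_0>0$ such that, for every large even $s$, some simple 3-regular graph $X$ on $s$ nodes has at least $c_0|A|$ edges leaving each set $A$ with $|A|\le s/2$ [4].

Choose three distinct nodes of $M$: a *root* $m_1$ and two *junctions* $a$ and $a'$. Replace each edge of $X$ by a copy of $M$, identifying the junctions with the ends of the edge. The resulting *skeleton* has bounded degree and $n_0=\Theta(s)$ nodes. Two copies share at most one node, so each copy is induced.

Now replace every skeleton node by $b$ pairwise non-adjacent twins, preserving adjacencies and types. We will take $b=1$ or $b=s$. The result is the *core* $R$. Each copy of $M$ gives $b^\ell$ *planted* instances in $R$. The nodes that come from roots are called *sites*, and they make up a constant fraction of $R$.

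**Lemma 5.2.** *A set $S$ containing a fraction $\sigma$ of $R$ cuts $\Omega(\sigma(1-\sigma)sb^\ell)$ planted instances.*

*Proof.* First let $Y$ be a set of skeleton nodes that cuts $z$ copies. Replacing $Y$ by its complement if necessary, assume that $A=Y\cap V(X)$ has size at most $s/2$. Then $z\ge c_0|A|$, and at most $3|A|/2$ copies lie inside $Y$. Each node of $Y$ belongs to a copy that is cut or lies inside $Y$, so $|Y|=O(z)$. Thus every $Y$ cuts $\Omega(|Y|(n_0-|Y|)/n_0)$ copies.

Choose one twin of each skeleton node, independently and uniformly. Let $Y$ consist of the skeleton nodes whose chosen twin is in $S$. Then $|Y|$ has mean $\sigma n_0$ and variance at most $\sigma(1-\sigma)n_0$, so

$$\mathbb E\big[|Y|(n_0-|Y|)\big]\ge\sigma(1-\sigma)n_0(n_0-1).$$

Each planted instance is chosen with probability $b^{-\ell}$, and the lemma follows. □

### 5.2 Hiding instances behind hubs

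Put $t=s^2b^\ell$, and let $\Delta\ge\ell t$ be an integer.

**Lemma 5.3.** *Let $M$ be as in Theorem 5.1. For a suitable root, junctions, and $b$, there is a graph $G_0$ on $\Theta(sb\Delta)$ nodes that contains $R$ as an induced subgraph and satisfies the following.*

*(a) Every instance in $G_0$ meets $R$, and only $O(b^\ell)$ instances are not contained in $R$. Each node of $R$ has degree $O(s)$ and motif degree $O(b^{\ell-1})$.*

*Moreover, for each site $v$ there are a random set $H\subseteq V\setminus R$ and a random graph $G_v$ on $V$ that satisfy the following.*

*(b) Each node lies in $H$ with probability $O(t/\Delta)$. The graphs $G_0$ and $G_v$ induce the same graph on $V\setminus H$. Each node outside $H$ has the same number of neighbors of each type in both.*

*(c) In $G_v$, at least $t$ instances contain $v$ and meet $H$.*

*(d) In $G_v$, no instance meeting $H$ contains a node of $R$ whose distance from $v$ within $R$ is at least $\ell$.*

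*Proof.* In every case, $G_0$ consists of $R$, a constant number of *hubs* per site, and $\Delta$ isolated *spare* nodes, together with $\Delta$ private *pool* neighbors of each type for each hub. Except in Case 3, pool nodes have degree one.

To *graft* a graph at a site $v$, place $t$ disjoint copies of it on uniformly random spare nodes and join each copy to the hubs of $v$ as specified below. For each new edge at a hub, detach a uniformly random pool neighbor of the same type. Let $H$ consist of the spare nodes used and the pool nodes detached. A graft satisfies (b).

The degree bound in (a) will be immediate. When $b=1$, the core has bounded degree, so for the rest of (a) it suffices to show that every instance of $G_0$ lies in $R$.

In Cases 1–3, the hubs of a site $v$ are a copy of the neighborhood of $m_1$ in $M$. They are joined to $v$ and to each other as in $M$, and to no other node of $R$. Let $F$ be the graph obtained from $M$ by deleting $m_1$ and its neighbors. We place $t$ copies of $F$ on $H$, each joined to the hubs of $v$ as in $M$. This gives (c). Every path from $H$ to $R$ passes through $v$, and a simple path between nodes of $R$ stays in $R$. Since instances are connected, (d) follows.

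**Case 1: $M$ has no leaf.** Choose a root that has a non-neighbor, choose any junctions, and take $b=s$. Obtain $G_v$ by grafting $F$.

No instance of $G_0$ contains a pool node, and without the pool nodes $G_0$ has maximum degree $O(b)$. So motif degrees are $O(b^{\ell-1})$. A site has fewer than $\ell$ hubs, so an instance containing a hub also contains its site. Each of the $O(sb)$ pairs of a hub and its site lies in $O(b^{\ell-2})$ instances. This gives $O(b^\ell)$ instances not contained in $R$, proving (a).

**Case 2: $M$ has a leaf and a cycle.** Let the root be a leaf whose distance $\delta$ from the set of nodes on cycles is largest. Let the junctions be consecutive nodes of a cycle. Take $b=1$ and graft $F$.

A cycle of $G_0$ that crosses a copy of $M$ does so along a path from $a$ to $a'$. Since $aa'$ is an edge, every node of that path already lies on a cycle of the copy. Hubs and pool nodes are therefore at distance at least $\delta+1$ from all cycles of $G_0$.

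An instance containing a hub or pool node would have such a node as a leaf. This contradicts the choice of $\delta$, proving (a).

**Case 3: $M$ is a tree but not a path.** Call a node of degree at least three a *branch node*. Let the root be a leaf whose distance $\delta$ to the nearest branch node is largest. Let $a$ be that branch node, and let $a'$ be a neighbor of $a$ off the path to the root. Take $b=1$. In this case, make all pool neighbors of each hub pairwise adjacent.

An instance of $G_0$ containing a pool node must contain its hub, since otherwise it lies in a clique. Having no triangle, it then contains no second node of that pool. So an instance containing a hub or pool node has such a node as a leaf. In that instance, the hub, the site, and the nodes between the site and $a$ all have degree at most two. The leaf is thus at distance at least $\delta+1$ from every branch node. This contradiction proves (a).

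To build $G_v$, choose the nodes for the $t$ copies of $F$ uniformly at random. Take those that must be adjacent to the hub from its pool neighbors of the required type, and take the others from the spare nodes. Let $H$ be the chosen set. Replace the edges inside $H$ by those of the $t$ copies, and change nothing else. This gives (b).

In the last two cases, $M$ is a path $m_1,\dots,m_\ell$. Take $b=1$ and any junctions. Each site $v$ has one hub $h_v$, and the hubs are pairwise adjacent. An instance therefore contains at most two hubs.

**Case 4: $M$ is a path and $\ell\ge5$.** Join $h_v$ to every $w\in R\setminus\{v\}$, giving $(w,h_v)$ the type of $(m_2,m_3)$.

If an induced path of $G_0$ contains exactly one hub, that hub has at most one non-neighbor on the path. If it contains two hubs, they are adjacent, and every other node of the path is adjacent to one of them. Either way the path has at most four nodes. This proves (a).

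Graft the path $m_4,\dots,m_\ell$, with $h_v$ playing $m_3$, and call its copies *legs*. The site $v$, its neighbor in $R$, the hub $h_v$, and any leg form an instance. This proves (c).

Now consider an instance that meets both $H$ and $R$. It runs from inside one leg through $h_v$. A leg has only $\ell-3$ nodes, so the path continues with at least two more nodes $z$ and $z'$, outside the legs. As $z'$ is not adjacent to $h_v$, it is either $v$ or a pool node of another hub. In both cases all neighbors of $z'$ are adjacent to $h_v$, so the path ends at $z'$. If $z'$ were a pool node, $z$ would be a hub and the instance would miss $R$. Hence $z'=v$, which proves (d).

**Case 5: $M$ is a directed motif whose underlying graph is $P_4$.** Let $\tau_i$ be the type of $(m_i,m_{i+1})$, and let $\bar\tau$ denote the reverse of a type $\tau$. Join $h_v$ to all of $R$. Give $(v,h_v)$ type $\tau_1$, and give $(w,h_v)$ a different type for each $w\ne v$. Make the pairs of hubs reciprocal exactly when $\tau_2$ is not reciprocal.

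In a connected subgraph of $G_0$ with exactly one hub, that hub is adjacent in $G_0$ to all the other nodes. So an instance cannot have exactly one hub. An induced path with two hubs contains no node of $R$, since that would form a triangle. The hubs are then its middle pair, whose type is neither $\tau_2$ nor $\bar\tau_2$. This proves (a).

Graft the pair $m_3,m_4$, with $h_v$ playing $m_2$. This gives (c). An instance meeting $H$ and $R$ contains $h_v$ and some $w\in R$, and hence no second hub. It must be the path formed by $w$, $h_v$, and one grafted pair. Its types are $(\tau,\tau_2,\tau_3)$, where $\tau$ is the type of $(w,h_v)$.

This sequence must equal $(\tau_1,\tau_2,\tau_3)$ or $(\bar\tau_3,\bar\tau_2,\bar\tau_1)$. In the first case $\tau=\tau_1$, and in the second $\tau=\bar\tau_3=\tau_1$. So $w=v$, which proves (d).

These five cases cover all motifs in Theorem 5.1. □

We can now prove the main result of this section.

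*Proof of Theorem 5.1.* Choose a site $v$ uniformly and draw $G_v$. Let $T$ consist of the nodes of $R$ whose distance from $v$ within $R$ is at least $\ell$.

*The target.* The set $R\setminus T$ has $O(b)$ nodes. By (b) and (d), every instance meeting $T$ is also an instance of $G_0$. By (a) and the planted instances, each node of $T$ has motif degree $\Theta(b^{\ell-1})$. Hence

$$\mathrm{vol}_M(T)=\Theta(sb^\ell),\qquad\mathrm{cut}_M(T)=O(b^\ell),\qquad\mathrm{vol}(T)=O(s^2b).$$

So $T$ is a target for parameters $K=\Theta(sb^\ell)$, $\phi=\Theta(1/s)$, and $k=\Theta(s^2b)$ that do not depend on $v$. Here (c) gives $\mathrm{vol}_M(V)\ge t\ge32K$ for large $s$.

A random seed takes any given value with probability $O(1/|R|)$, whatever the graph drawn. At the cost of a constant factor, it therefore suffices to bound the success probability for each fixed seed $u\in R$. We also fix the coins of the algorithm.

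*The output does not depend on $v$.* Fix the adjacency lists of $G_0$. By (b), we can order the lists of $G_v$ so that, at each node outside $H$, the entries outside $H$ keep their positions.

Run the algorithm on $G_0$ for at most $q$ queries, and let $S$ be its output, or the empty set if it gives none. This run involves at most $2q$ nodes. Except with probability $O(qt/\Delta)$, none of them lies in $H$. In that case the run on $G_v$ is identical, and $S\cap H=\emptyset$.

*A good output must single out $v$.* We may assume $\psi\le1/(2\ell)$. Suppose that $S\cap H=\emptyset$ and $\phi_M(S)\le\psi$ in $G_v$. From $0<\mathrm{vol}_M(S)\le\ell(\mathrm{in}_M(S)+\mathrm{cut}_M(S))$ we obtain

$$\mathrm{in}_M(S)>0\qquad\text{and}\qquad\mathrm{cut}_M(S)\le2\ell\psi\cdot\mathrm{in}_M(S).\tag{6}$$

Let $\sigma=|S\cap R|/|R|$. Instances inside $S$ are instances of $G_0$, so (a) gives $\mathrm{in}_M(S)=O(\sigma sb^\ell)$. In particular $\sigma>0$. Lemma 5.2 and (6) now give $1-\sigma=O(\psi)$.

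If $v\in S$, then (c) gives $\mathrm{cut}_M(S)\ge s^2b^\ell$, which contradicts (6) for large $s$. Thus $S$ omits $v$, while omitting only an $O(\psi)$ fraction of all sites. Since $S$ is fixed and $v$ is uniform, this has probability $O(\psi)$.

The success probability is therefore $O(\psi+qt/\Delta)$. As $n=\Theta(sb\Delta)$ and $\Delta$ can be arbitrarily large, the theorem follows. □

### 5.3 Limits for the local motifs

After preprocessing, the cost of MAPPR is governed by motif volume. A purely local algorithm must also pay for edge volume, and the quadratic bound in Corollary 4.4 is optimal.

**Theorem 5.4.** *Let $M$ be an undirected clique on $\ell\ge3$ nodes. Every algorithm satisfying Definition 2.1 makes $\Omega(k^2)$ queries in the worst case, for some fixed $K$ and $\phi$.*

*Proof.* Take a core with $b=1$ and a large fixed $s$, put $t=s^2$, and let $\Delta$ grow. To form $G_0$, join each site to $\Delta$ private, pairwise non-adjacent hubs. Give each hub $\Delta^2$ private leaves, and place it in $\Delta^3$ otherwise disjoint new $\ell$-cliques.

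To form $G_v$, turn $t$ disjoint random $(\ell-1)$-sets of hubs of a random site $v$ into cliques. Detach $\ell-2$ random leaves from each hub involved, and give their list positions to the new edges. Then $R\setminus\{v\}$ is a target with $K=\Theta(s)$, $\phi=\Theta(1/s)$, and $k=\Theta(s\Delta)$. Its nodes have motif degree $\Theta(1)$, so we may again fix the seed and the coins.

A query in the run on $G_0$ changes its answer only if it tests a new edge or involves a detached leaf. This has probability $O(t/\Delta^2)$ per query.

Suppose $q\le\Delta^2$, so that $|S|\le\Delta^2$. If $S$ contains a hub, it cuts at least $\Delta^3-\Delta^2$ instances and contains only $O(\Delta^2)$, which violates (6). Otherwise, every instance inside $S$ lies in $R$, and $v\in S$ would cut $t$ instances. The last step of the proof of Theorem 5.1 then applies.

The success probability is thus $O(\psi+qt/\Delta^2)$, where $\psi=O(\sqrt{(\log s)/s})$. For large fixed $s$, this forces $q=\Omega(\Delta^2)=\Omega(k^2)$. □

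Finally, the indirect approach of Section 4.3 cannot be replaced by evaluating candidate clusters.

**Proposition 5.5.** *For $M=P_4$, distinguishing $\phi_M(S)=0$ from $\phi_M(S)=1/2$ with probability $2/3$ needs $\Omega(n)$ queries, even for a given set with $\mathrm{vol}(S)=10$ and $\mathrm{vol}_M(S)\le8$.*

*Proof.* Take two disjoint copies of $P_4$, and call one of them $S$. Add a hub adjacent to all of $S$ and to $\Delta$ leaves, and add $\Delta$ isolated nodes. The hub lies in no instance, so $\phi_M(S)=0$.

Now join a random leaf to a random isolated node. This creates exactly four new instances meeting $S$, each in one node, so $\phi_M(S)=4/8$. Only a query involving one of the two chosen nodes can reveal the change. □

## 6 DISCUSSION

For complete motifs, three-node motifs, and the undirected four-node path, the global pass of MAPPR can be removed. For every other motif, no algorithm has a comparable guarantee at a cost bounded in terms of the target. Theorem 4.5 identifies what a global pass needs to supply, namely the motif degrees.

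Our lower bounds are worst-case statements about the motif conductance of the output, and they rely on nodes of very large degree. They do not rule out returning a set that nearly coincides with the target. In our examples the core is such a set, although its motif conductance is bounded away from zero. We have not treated the refinement in [17] for targets that mix quickly, and we have not tested the algorithms on data.

The classification concerns induced instances. Cases 1 and 2 of Lemma 5.3 never use this, so a non-complete undirected motif with a cycle is also non-local when all subgraph copies are counted. Which trees are local under that convention remains open, as does the exact query complexity for $P_4$.

## REFERENCES

[1] R. Andersen and F. Chung. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. In *TAMC*, 2007.

[2] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

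[3] A. R. Benson, D. F. Gleich, and J. Leskovec. Higher-order organization of complex networks. *Science*, 2016.

[4] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

[5] A. Chhabra, M. Fonseca Faraj, and C. Schulz. Local motif clustering via (hyper)graph partitioning. *arXiv:2205.06176*, 2022.

[6] A. Chhabra, M. Fonseca Faraj, and C. Schulz. Faster local motif clustering via maximum flows. *arXiv:2301.07145*, 2023.

[7] D. G. Corneil, H. Lerchs, and L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics*, 1981.

[8] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. *arXiv:2609.12076*, 2026.

[9] T. Eden, A. Levi, D. Ron, and C. Seshadhri. Approximately counting triangles in sublinear time. *SIAM Journal on Computing*, 2017.

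[10] K. Fountoulakis, P. Li, and S. Yang. Local hyper-flow diffusion. In *NeurIPS*, 2021.

[11] K. Fountoulakis, D. Wang, and S. Yang. $p$-Norm flow diffusion for local graph clustering. In *ICML*, 2020.

[12] T. Kaufman, M. Krivelevich, and D. Ron. Tight bounds for testing bipartiteness in general graphs. *SIAM Journal on Computing*, 2004.

[13] L. Lin, T. Jia, Z. Wang, J. Zhao, and R.-H. Li. PSMC: Provable and scalable algorithms for motif conductance based graph clustering. *arXiv:2406.07357*, 2024.

[14] M. Liu, N. Veldt, H. Song, P. Li, and D. F. Gleich. Strongly local hypergraph diffusions for clustering and semi-supervised learning. In *WWW*, 2021.

[15] Y. Takai, A. Miyauchi, M. Ikeda, and Y. Yoshida. Hypergraph clustering based on PageRank. In *KDD*, 2020.

[16] Z. Wei and M. Yang. A simple active-set method for PageRank-based local graph clustering. *arXiv:2608.16339*, 2026.

[17] H. Yin, A. R. Benson, J. Leskovec, and D. F. Gleich. Local higher-order graph clustering. In *KDD*, 2017.

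[18] D. Zhou, S. Zhang, M. Y. Yildirim, S. Alcorn, H. Tong, H. Davulcu, and J. He. A local algorithm for structure-preserving graph cut. In *KDD*, 2017.
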